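# Sharp Two-Sided Bounds on the Posterior Odds of the Number of Clusters in Dirichlet Process Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R(s\mid x)$ be the posterior odds of $s+1$ against $s$ clusters in a Dirichlet process or Pitman–Yor process mixture. Yang, Xia, Ho and Jordan gave lower bounds on this ratio and asked whether their rates are optimal. We prove nonasymptotic lower bounds of optimal order, including the rate $1/s$ that they suggested for a Gaussian prior. Our main result is an upper bound that needs no sampling assumption. If the likelihood functions and the constants span a space of dimension at most $r$, then under a Dirichlet process $R(s\mid x)\le\alpha\{\log(n/r)+C\}/(s-Cr)$ for $Cr<s<n$, with $C$ universal. For Gaussian kernels this gives the largest possible odds, including the leading constant, above a polylogarithmic number of clusters. Below a constant fraction of that threshold, the odds can exceed $\exp(n^{1-\varepsilon})$.

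## 1 Introduction

Mixtures built on the Dirichlet process [2, 5, 12] and the Pitman–Yor process [15] are standard tools for clustering, because they assign a posterior distribution to the number $K_n$ of clusters. We abbreviate the two models as DPMM and PYPMM.

Miller and Harrison [13, 14] showed that this posterior is inconsistent for the order of a finite mixture. Later work treated other priors [1] and random concentration parameters [4]. Ascolani [3] recently proved that $K_n$ has posterior order $\log n$ for a well-specified finite mixture and a sufficiently large concentration parameter $\alpha$.

Yang, Xia, Ho and Jordan [18] sought statements that do not require a finite mixture. For the DPMM they stated the bound $R(s\mid x)\gtrsim\alpha/(s|\Theta|)$ under a uniform prior on $\Theta$, and an asymptotic bound of order $\alpha/s^2$ under a Gaussian prior. They asked whether these rates are optimal and whether $1/s^2$ can be replaced by $1/s$. They also pointed out that understanding the growth of $K_n$ calls for an upper bound on $R$, which they expected to require assumptions on the data-generating process.

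We obtain bounds in both directions for arbitrary positive bounded kernels (Theorems 3.1 and 4.1). For the Gaussian location kernel on $\mathbb R^d$, put $\ell_n=\log n/\log\log n$ under a uniform prior and $\ell_n=\log n$ under a Gaussian prior. The consequences are the following.

- **Lower bound.** For all $n$ and $s\le n/2$, we have $R(s\mid x)\gtrsim(\alpha+\xi s)/s$, where $\xi$ is the discount parameter. Under the uniform prior this holds for all data in $\Theta$. Under the Gaussian prior it holds for all data of bounded mean square. The order is attained.
- **Upper bound.** Over all samples of radius $O(\sqrt{\log n})$, and for $\ell_n^d\ll s\ll n$, the supremum of $R(s\mid x)$ is asymptotic to the prior odds. These are $\alpha\log(n/s)/s$ for the DPMM and $1$ for the PYPMM. For $s\le c\,\ell_n^d$, the supremum is at least $\exp(n^{1-\varepsilon})$.
- **Number of clusters.** For each such sample, the DPMM posterior of $K_n$ is stochastically dominated by $C\ell_n^d+\mathrm{Poisson}(\alpha\log n)$. On the line with a uniform prior, the largest possible posterior mean is $(1+o(1))\alpha\log n$.

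To our knowledge, these are the first sharp upper bounds on $R$ that hold uniformly in the data. They are Bayesian counterparts of bounds on the support of the nonparametric maximum likelihood estimator [7, 10, 16]. Lindsay [10] used Carathéodory's theorem to remove atoms of a mixing measure without changing the likelihood. Our main step removes an atom while also controlling the change in volume.

Section 2 fixes the setting. Section 3 treats the DPMM and Section 4 the PYPMM. Section 5 proves optimality, and Section 6 lists open questions.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x=(x_1,\dots,x_n)$, $y_+=\max(y,0)$, $y^{(j)}=y(y+1)\cdots(y+j-1)$ and $\mu(f)=\int f\,d\mu$. The set of partitions of $[n]$ into $s$ blocks is $\mathcal P_s$. The constant $C$ may change from line to line.

## 2 Preliminaries

Let $\alpha>0$ and $0\le\xi<1$. A partition $\mathcal B\in\mathcal P_s$ has prior probability
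$$\frac{\alpha(\alpha+\xi)\cdots(\alpha+(s-1)\xi)}{\alpha^{(n)}}\prod_{B\in\mathcal B}(1-\xi)^{(|B|-1)}.$$
Each block independently draws a parameter $\theta$ from a probability measure $\pi$ on $\Theta$, and its observations are independent with density $f_\theta$. The DPMM is the case $\xi=0$.

We assume that each function $f_i(\theta)=f_\theta(x_i)$ is positive and bounded. Define
$$m(x_B)=\int\prod_{i\in B}f_i\,d\pi,\qquad W(B)=(1-\xi)^{(|B|-1)}m(x_B),\qquad Z_s=\sum_{\mathcal B\in\mathcal P_s}\prod_{B\in\mathcal B}W(B).$$
For $1\le s<n$,
$$R(s\mid x):=\frac{\mathbb P(K_n=s+1\mid x)}{\mathbb P(K_n=s\mid x)}=(\alpha+\xi s)\frac{Z_{s+1}}{Z_s}.\tag{1}$$

The closest earlier upper bound on $K_n$ is [3, Theorem 4]. It concerns i.i.d. data from a finite mixture of the model's smooth location kernel, with $\Theta$ compact and $\alpha$ above a threshold. It states that $\mathbb P(c\alpha\log n\le K_n\le C\alpha\log n\mid x)\to1$ in probability for some constants $0<c<1<C$. We do not use this result.

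Our bounds involve two features of the sample. The *rank* is the dimension of the span of $1,f_1,\dots,f_n$. The *relative marginal likelihoods* are $\rho_i=m(x_i)/\sup_\theta f_i(\theta)$, with ordered values $\rho_{(1)}\le\dots\le\rho_{(n)}$.

We also use the numbers $q_j=(1-\xi)^{(j)}/(j+1)!$. They satisfy $q_0=1$ and
$$\frac{q_{j-1}}{q_j}=\frac{j+1}{j-\xi},\qquad \frac{1-\xi}{j(j+1)}\le q_j\le\frac1{j+1}\qquad(j\ge1).\tag{2}$$

The terms *uniform prior* and *Gaussian prior* always refer to the kernel $\mathcal N(\theta,I_d)$ with the following choices.

| | $\pi$ | $\ell_n$ | fixed constant $A$ |
|---|---|---|---|
| Uniform prior | uniform on $\Theta=[-a,a]^d$, $a\ge1/2$ | $\log n/\log\log n$ | $A\ge3$ |
| Gaussian prior | $\mathcal N(0,\sigma^2I_d)$ | $\log n$ | $A\ge3(1+\sigma)$ |

In both cases we put
$$\mathcal X_n=\Big\{x:\max_i\|x_i\|_\infty\le A\sqrt{\log n}\Big\}.$$
For $A$ large enough, a sample with uniformly sub-Gaussian marginals lies in $\mathcal X_n$ with probability tending to one, whatever its dependence.

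## 3 Two-Sided Bounds for the Posterior of the DPMM

### 3.1 General kernels

**Theorem 3.1.** *Consider the DPMM with any prior $\pi$ and any sample.*

*(a) For $1\le s<n$,*
$$R(s\mid x)\ge\frac{\alpha}{s}\cdot\frac1n\sum_{i=1}^{n-s+1}\rho_{(i)}.$$

*(b) There is a universal constant $C$ such that, if the rank is at most $r$ and $Cr<s<n$, then*
$$R(s\mid x)\le\alpha\,\frac{\log(n/r)+C}{s-Cr}.\tag{3}$$

*Remark.* Part (a) combines the split–merge count of [18] with the singleton splits of [14]. The argument in [18] takes the number of non-singleton blocks of an $s$-partition to be of order $s$, which fails for partitions with many singletons. Weighting each split by the size of its block avoids this step.

**Proof.** We keep $\xi$ general in part (a) and in the two lemmas below, for use in Section 4. In this subsection constants depend only on $\xi$.

(a) For a block $B$, let
$$\operatorname{sp}(B)=\sum_{\{S,T\}}\frac{W(S)W(T)}{W(B)},$$
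the sum being over unordered splits of $B$ into two nonempty sets. In any $(s+1)$-partition, the sum of $|S|+|T|$ over unordered pairs of blocks is $sn$. Counting each merge with this weight gives
$$R(s\mid x)=\frac{\alpha+\xi s}{s}\;\mathbb E\Big[\sum_{B\in\mathcal B}\frac{|B|}{n}\operatorname{sp}(B)\;\Big|\;K_n=s,\ x\Big].\tag{4}$$

Since $m(x_B)\le m(x_{B\setminus i})\sup f_i$, the split that isolates $i$ contributes at least $\rho_i/(|B|-1)$ to $\operatorname{sp}(B)$. These splits are distinct if $|B|\ge3$. If $|B|=2$, the single split contributes at least the larger of the two $\rho_i$. In both cases $|B|\operatorname{sp}(B)\ge\sum_{i\in B}\rho_i$. As $s<n$, at most $s-1$ observations are singletons, and (a) follows.

(b) Put $k=s+1$. We represent $Z_k$ with unnormalized weights, in the spirit of [8], marking one observation in each block. Let
$$\kappa(w)=\frac1{\Gamma(1-\xi)}\int_0^\infty(w+t)^{-1-\xi}e^{-t}\,dt,\qquad w>0.$$
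By Fubini's theorem,
$$\int_0^\infty w^Ne^{-w}\kappa(w)\,dw=\frac{(1-\xi)^{(N)}}{N+1}=N!\,q_N.\tag{5}$$
For $I\subset[n]$, $\theta\in\Theta^I$ and $w\in(0,\infty)^I$, set $\mu=\sum_{j\in I}w_j\delta_{\theta_j}$ and
$$F_I(\theta,w)=e^{-\mu(1)}\prod_{j\in I}\kappa(w_j)f_j(\theta_j)\prod_{i\notin I}\mu(f_i).$$

Expand the last product as a sum over assignments of each $i\notin I$ to some $j\in I$. A set $I$ with an assignment is a partition with one marked element in each block. By (5), integration gives the factor $W(B)/|B|$ for a block $B$, and there are $|B|$ choices of its mark. Hence
$$Z_k=\sum_{|I|=k}\int F_I(\theta,w)\,dw\,\pi^I(d\theta).\tag{6}$$

Dividing the expanded integrand by $Z_k$ defines a joint law for $I,\theta,w$ and the assignment. Write $\mathbb E_k$ for its expectation and $N_j$ for the number of indices assigned to $j$, so that $\sum_{j\in I}(N_j+1)=n$. For $j\in I$ define
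$$L_{ij}=\frac{f_i(\theta_j)}{\mu(f_i)},\qquad \beta_j=\max_{i\in[n]}L_{ij},\qquad D_j=L_{jj}+\sum_{i\notin I}L_{ij}.$$
Let $S_{j,t}$ be the sum of $L_{i_1j}\cdots L_{i_tj}$ over ordered $t$-tuples of distinct indices outside $I$. In particular, $D_j\le S_{j,1}+\beta_j$.

We need two lemmas, which are proved after the theorem. Both assume that the rank is at most $r$.

**Lemma 3.2 (removing an atom).** *There are a set $G\subset I$ and numbers $\Lambda_j>0$, $j\in G$, depending on $(I,\theta,w)$, such that always*
$$|I\setminus G|\le Cr,\qquad\sum_{j\in G}\log\Lambda_j\ge-Cr,\tag{7}$$
*and such that for every measurable $g\ge0$,*
$$\mathbb E_k\sum_{j\in G}\frac{\Lambda_j\,g(w_j)}{D_j}\le\frac{Z_{k-1}}{Z_k}\int_0^\infty\kappa(w)g(w)\,dw.\tag{8}$$

**Lemma 3.3.** *For $j\in I$ and integers $t\ge1$:*

*(i) $\mathbb E_k[w_j\mid I,N_j]\le N_j+1$;*

*(ii) $\mathbb E_k[S_{j,t}\mid I]=\mathbb E_k[\mathbf 1_{\{N_j\ge t\}}\,q_{N_j-t}/q_{N_j}\mid I]$;*

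*(iii) $\mathbb E_k\sum_{l\in I}\log(1+\beta_l)\le Cr$.*

Now take $\xi=0$ and
$$g(w)=\exp\Big(\frac3{1+w}-\frac{rw}{n}\Big).$$
The function $\kappa$ is integrable near zero by (5), and $\kappa(w)\le1/w$. Since $r\le n$, it follows that $\int\kappa g\le\log(n/r)+C$.

For $y\ge0$ and $\beta>0$ we have $1+\log(y+\beta)\le y+2\log(1+\beta)$. Indeed, the maximum over $y$ of $1+\log(y+\beta)-y$ is $\beta$ if $\beta\le1$ and $1+\log\beta$ otherwise. Therefore
$$-\log D_j\ge1-S_{j,1}-2\log(1+\beta_j).$$
Together with $y\ge1+\log y$ and (7), this gives
$$\sum_{j\in G}\frac{\Lambda_jg(w_j)}{D_j}\ge2k-Cr+\sum_{j\in I}\Big(\frac3{1+w_j}-S_{j,1}-\frac{rw_j}{n}-2\log(1+\beta_j)\Big).\tag{9}$$

By Lemma 3.3(ii) and (2), followed by Lemma 3.3(i) and Jensen's inequality,
$$\mathbb E_k[S_{j,1}\mid I]\le1+\mathbb E_k\Big[\frac3{N_j+2}\,\Big|\,I\Big]\le1+\mathbb E_k\Big[\frac3{1+w_j}\,\Big|\,I\Big].$$
Lemma 3.3(i) also gives $\mathbb E_k\sum_jw_j\le n$. With Lemma 3.3(iii), the expectation of (9) is thus at least $k-Cr$. Now (8) and (1) yield (3). ∎

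**Proof of Lemma 3.2.** We transfer the mass of one atom to the others, keeping $\mu(1),\mu(f_1),\dots,\mu(f_n)$ fixed.

*Step 1: a metric on the weights.* From its definition, $\kappa$ is smooth, decreasing and log-convex, and $-w\kappa'(w)\le(1+\xi)\kappa(w)$. Define
$$v(w)=\frac{1-\xi}{\kappa(w)}\int_0^wt\kappa(t)\,dt,\qquad b=\sqrt v,\qquad\omega(w)=\frac{w}{b(w)},\qquad\Omega=\sqrt{\frac2{1-\xi}}.$$
Since $1\le\kappa(t)/\kappa(w)\le(w/t)^{1+\xi}$ for $t\le w$, we have $(1-\xi)w^2/2\le v\le w^2$. Also $v'+v\kappa'/\kappa=(1-\xi)w$, so $0<v'\le2w$. Consequently
$$1\le\omega\le\Omega,\qquad0<b'\le\Omega,\qquad2b'+b\kappa'/\kappa=(1-\xi)\omega.\tag{10}$$
A subscript $l$ on these functions means evaluation at $w_l$.

*Step 2: the map.* Let the coordinates of $\phi(\theta)$ form a basis of the span of $1,f_1,\dots,f_n$. Fix $I$ and $\theta$, put $\phi_l=\phi(\theta_l)$, and work in the span of these vectors. Define
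$$M_I=\sum_{l\in I}v_l\phi_l\phi_l^\top,\qquad P_{lm}=b_lb_m\phi_l^\top M_I^{-1}\phi_m,\qquad\tau_l=P_{ll}.$$
The matrix $P$ is an orthogonal projection of rank at most $r$. Its diagonal entries, the leverage scores, therefore satisfy $\tau_l\in[0,1]$ and $\sum_l\tau_l\le r$. Set
$$G=\{j\in I:\tau_j<1/(32\Omega^4)\}.$$
Then $|I\setminus G|\le Cr$.

Fix $j\in G$ and let $J=I\setminus\{j\}$. By the Sherman–Morrison formula, $M_J=M_I-v_j\phi_j\phi_j^\top$ is invertible and
$$b_lb_m\phi_l^\top M_J^{-1}\phi_m=P_{lm}+\frac{P_{lj}P_{jm}}{1-\tau_j}\qquad(l,m\in I).\tag{11}$$
For $l\in J$ put
$$t_l=w_j\phi_l^\top M_J^{-1}\phi_j,\qquad c_l=b_lt_l=\frac{\omega_jP_{lj}}{1-\tau_j},\qquad w_l^*=w_l+v_lt_l=w_l+b_lc_l.$$
Because $\sum_{l\in J}P_{lj}^2=\tau_j(1-\tau_j)$,
$$\|c\|^2\le2\Omega^2\tau_j<(4\Omega)^{-2}.\tag{12}$$
In particular $w_l^*>0$. Moreover $\sum_{l\in J}w_l^*\phi_l=\sum_{l\in I}w_l\phi_l$. Thus $\mu^*=\sum_{l\in J}w_l^*\delta_{\theta_l}$ agrees with $\mu$ on $1,f_1,\dots,f_n$.

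For fixed $\theta$ and $w_j$, let $T$ denote the smooth map $w_J\mapsto w^*$, defined on the open set where $j\in G$.

*Step 3: $T$ is injective.* Suppose $T(w_J)=T(\tilde w_J)=w^*$. Then $t_l=\psi_l(w_l)$ and $\tilde t_l=\psi_l(\tilde w_l)$, where $\psi_l(u)=(w_l^*-u)/v(u)$.

By (10), the function $u-w_l^*-b(u)/(4\Omega)$ is increasing. By (12), it is negative at $w_l$ and at $\tilde w_l$, hence also between them. On that interval,
$$\psi_l'(u)=-\frac1{v(u)}\Big(1-2b'(u)\frac{u-w_l^*}{b(u)}\Big)<0.$$
So $(w_l-\tilde w_l)(t_l-\tilde t_l)\le0$, with equality only if $w_l=\tilde w_l$. These products sum to zero, because $\sum_{l\in J}(w_l-\tilde w_l)\phi_l=0$ and $t_l-\tilde t_l$ is a fixed linear functional of $\phi_l$. Hence $w_J=\tilde w_J$.

*Step 4: the Jacobian.* Let $P^J$ be the matrix (11) restricted to $l,m\in J$. It is an orthogonal projection. Put $y_l=v_l't_l=2b_l'c_l$. By (10) and (12), $|y_l|\le1/2$ and $\|y\|^2\le C\tau_j$. Differentiating $M_J^{-1}$ gives
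$$\frac{\partial w_l^*}{\partial w_m}=\delta_{lm}(1+y_l)-\frac{b_l}{b_m}P^J_{lm}\,y_m.$$
Write $\mathrm{Id}-P^J=UU^\top$, where $U$ has orthonormal columns. Then
$$\det T'=\det\big(\mathrm{Id}+UU^\top\operatorname{diag}(y)\big)=\det\big(\mathrm{Id}+U^\top\operatorname{diag}(y)U\big)>0.$$
The eigenvalues of $U^\top\operatorname{diag}(y)U$ lie in $[-1/2,1/2]$, where $\log(1+u)\ge u-u^2$. Also $\sum_{l\in J}(P^J_{ll}-\tau_l)=\tau_j$ by (11), with nonnegative summands. Therefore
$$\log\det T'\ge\sum_{l\in J}(1-P^J_{ll})y_l-\|y\|^2\ge\sum_{l\in J}(1-\tau_l)y_l-C\tau_j.$$

Define
$$\Lambda_j=\det T'\prod_{l\in J}\frac{\kappa(w_l^*)}{\kappa(w_l)}.$$
Log-convexity gives $\log\{\kappa(w_l^*)/\kappa(w_l)\}\ge b_lc_l\kappa_l'/\kappa_l$. With the last identity in (10), we obtain
$$\log\Lambda_j\ge\sum_{l\in J}\zeta_lc_l-C\tau_j,\qquad\text{where }\ \zeta_l=(1-\xi)\omega_l-2b_l'\tau_l\quad(l\in I).\tag{13}$$

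*Step 5: summing over the removed atom.* Let $h_j=\omega_j/(1-\tau_j)$ for $j\in G$, and $h_j=0$ for $j\in I\setminus G$. The sum in (13) equals $h_j\{(P\zeta)_j-\tau_j\zeta_j\}$. The entries of $h$ and $\zeta$ are bounded, so
$$\sum_{j\in G}\log\Lambda_j\ge\langle Ph,P\zeta\rangle-Cr.$$
For every $l\in I$ we have $|\zeta_l-(1-\xi)h_l|\le C\tau_l$. For $l\in G$ this follows from the formulas, and for $l\notin G$ it holds because $\tau_l$ is bounded below. The polarization identity now gives
$$4(1-\xi)\langle Ph,P\zeta\rangle\ge-\|P(\zeta-(1-\xi)h)\|^2\ge-C\sum_l\tau_l^2\ge-Cr.$$
This proves (7).

*Step 6: change of variables.* Since $\mu^*$ and $\mu$ agree on $1,f_1,\dots,f_n$,
$$F_I(\theta,w)\frac{\Lambda_j}{D_j}=\kappa(w_j)\,F_J(\theta_J,w^*)\,\det T'\;\frac{f_j(\theta_j)/\mu^*(f_j)}{\sum_{i\notin J}f_i(\theta_j)/\mu^*(f_i)}.$$
Multiply by $g(w_j)$ and integrate over the set where $j\in G$. By Steps 3 and 4, we may change variables from $w_J$ to $w^*$. Enlarging the range of $w^*$ to $(0,\infty)^J$ gives an upper bound.

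Now $\theta_j$ and $w_j$ are dummy variables. For fixed $J$, the last fraction sums to one over $j\notin J$. Integrating the dummy variables leaves the factor $\int\kappa g$. Summing over $|J|=k-1$ and using (6) proves (8). ∎

**Proof of Lemma 3.3.** Given $I$, $\theta$ and the assignment, the $w_j$ are independent with densities proportional to $w^{N_j}e^{-w}\kappa(w)$. By (5), the conditional mean is $(N_j+1)q_{N_j+1}/q_{N_j}\le N_j+1$. This is (i).

Given $(I,\theta,w)$, the indices $i\notin I$ are assigned independently, and $i$ goes to $j$ with probability $w_jL_{ij}$. So $S_{j,t}$ is the conditional expectation of $N_j(N_j-1)\cdots(N_j-t+1)\,w_j^{-t}$. Conditioning this variable on the assignment instead, and using (5), gives (ii).

For (iii), we first show that
$$\sum_{j\in I}w_j\beta_j\le r,\tag{14}$$
a bound on total sensitivity in the sense of [9]. Choose $i(j)$ attaining the maximum that defines $\beta_j$. The matrix $(w_lL_{i(j)l})_{j,l\in I}$ is stochastic and has rank at most $r$. It has at most $r$ nonzero eigenvalues, each of modulus at most one. Its trace is the left side of (14), which proves the claim.

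Next, $\beta_j=1/(w_j+B_j)$, where
$$B_j=\min_i\sum_{l\ne j}w_lf_i(\theta_l)/f_i(\theta_j)$$
does not involve $w_j$. Condition on all variables except $w_j$. Then $w_j$ stochastically dominates a variable $w_0$ with density $e^{-w}\kappa(w)$. This $w_0$ is the product of independent uniform and $\mathrm{Gamma}(1-\xi)$ variables, so $\mathbb E\log(1+1/w_0)<\infty$. Hence, conditionally,
$$\mathbb E\log(1+\beta_j)\le\min\Big(C,\frac1{B_j}\Big)\le\frac{C+1}{1+B_j},\qquad\mathbb E[w_j\beta_j]\ge\frac{\mathbb E\min(w_0,1)}{1+B_j}.$$
Comparing these bounds and using (14) proves (iii). ∎

### 3.2 Uniform prior

For the Gaussian kernel the rank can be as large as $n+1$. However, the ratio (1) is stable under small relative errors in the $f_i$, so an approximation of low rank suffices.

**Theorem 3.4.** *Consider the DPMM with the uniform prior.*

*(a) If all $x_i\in\Theta$, then for $1\le s<n$,*
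$$R(s\mid x)\ge\Big(\frac56\Big)^d\,\frac{\alpha}{s|\Theta|}\cdot\frac{n-s+1}{n}.$$

*(b) There are $C,n_0$, depending only on $a,d,A$, such that (3) holds for all $n\ge n_0$, $x\in\mathcal X_n$, $r\ge\ell_n^d$ and $Cr<s<n$. In particular,*
$$R(s\mid x)\le\frac{\alpha\log n}{s-C\ell_n^d}\qquad(C\ell_n^d<s<n).\tag{15}$$

**Proof.** For $x_i\in\Theta$ we have $\rho_i\ge|\Theta|^{-1}\big(\int_0^1e^{-u^2/2}du\big)^d\ge(5/6)^d/|\Theta|$. So (a) follows from Theorem 3.1(a).

For (b) we use Taylor truncation, as in the moment-matching arguments of [6]. Let $E_p(y)=\sum_{j<p}y^j/j!$. For $|y|\le\Delta$,
$$|e^{-y}E_p(y)-1|\le e^\Delta(e\Delta/p)^p.\tag{16}$$
Take $\Delta=aA\sqrt{\log n}$ and $p=\lceil5\ell_n\rceil$. The right side is $n^{-5/2+o(1)}$, which is at most $n^{-2}$ for large $n$.

In each $f_i$, replace the $d$ coordinate factors $e^{x_{ie}\theta_e}$, $1\le e\le d$, by $E_p(x_{ie}\theta_e)$. The resulting functions are positive and bounded. Each is $\exp(-\|\theta\|^2/2)$ times a polynomial of degree less than $p$ in each coordinate, so their rank is at most $p^d+1\le C\ell_n^d$.

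Every term of every $Z_s$ changes by a factor between $(1-n^{-2})^{nd}$ and $(1+n^{-2})^{nd}$. For all $s$ and $\xi$, the new sums therefore satisfy
$$Z_{s+1}/Z_s\le(1+C/n)\,\tilde Z_{s+1}/\tilde Z_s.\tag{17}$$
Theorem 3.1(b) gives (3) with a larger constant. Taking $r=\ell_n^d$, which tends to infinity, gives (15). ∎

### 3.3 Gaussian prior

**Theorem 3.5.** *Consider the DPMM with the Gaussian prior.*

*(a) For every sample and $1\le s\le n/2$,*
$$R(s\mid x)\ge\frac{\alpha}{2s(1+\sigma^2)^{d/2}}\exp\Big(-\frac{n^{-1}\sum_i\|x_i\|^2}{1+\sigma^2}\Big).$$

*(b) Theorem 3.4(b) holds with $\ell_n=\log n$ and constants depending only on $d,A$.*

*Remark.* Part (a) proves the rate $1/s$ suggested in [18], at every sample size.

**Proof.** Here $\rho_i=(1+\sigma^2)^{-d/2}\exp\{-\|x_i\|^2/(2+2\sigma^2)\}$. On any set of at least $n/2$ indices, the mean of $\|x_i\|^2$ is at most twice its overall mean. Jensen's inequality and Theorem 3.1(a) give (a).

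For (b), let $\Theta_n$ be the centered cube of half-width $(A+2)\sqrt{\log n}$. Given the observations of any block, $\theta$ is Gaussian. Its coordinates have means at most $A\sqrt{\log n}$ in absolute value and variances at most one. So restricting the integral $m(x_B)$ to $\Theta_n$ multiplies it by a factor in $[1-2dn^{-2},1]$.

Normalizing the restricted prior multiplies $Z_{s+1}/Z_s$ by $1/\pi(\Theta_n)\ge1$. Finally, apply (16) on $\Theta_n$ with $\Delta=A(A+2)\log n$ and $p=\lceil e^2\Delta+2\log n\rceil$. The error is at most $e^{\Delta-p}\le n^{-2}$. Thus (17) again holds for a model of rank at most $C\ell_n^d$, and we conclude as before. ∎

**Corollary 3.6.** *Under either prior, for all large $n$ and every $x\in\mathcal X_n$, the DPMM posterior of $K_n$ is stochastically dominated by $C\ell_n^d+\mathrm{Poisson}(\alpha\log n)$.*

**Proof.** Let $s_0=\lceil C\ell_n^d\rceil+1$, with $C$ from (15). For $s\ge s_0$ we have $R(s\mid x)\le\alpha\log n/(s+1-s_0)$, which is a ratio of consecutive Poisson probabilities. So, conditionally on $K_n\ge s_0$, the variable $K_n-s_0$ is below the Poisson law in likelihood ratio order, and hence in stochastic order. On the complementary event $K_n<s_0$. ∎

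## 4 Extension to Pitman–Yor process mixture models

For $\xi>0$ the function $\kappa$ is integrable, and the logarithm disappears from the upper bound. To obtain the sharp constant we need a finer estimate of $D_j$.

**Theorem 4.1.** *Consider the PYPMM with $0<\xi<1$.*

*(a) The lower bounds of Theorems 3.1, 3.4 and 3.5 hold with $\alpha+\xi s$ in place of $\alpha$.*

*(b) There is $C=C(\xi)$ such that, if the rank is at most $r$ and $Cr\le s<n$, then*
$$R(s\mid x)\le\frac{\alpha+\xi s}{\xi s}\Big(1+C\sqrt{\frac rs\log\frac sr}\,\Big).\tag{18}$$

*(c) Under the uniform or Gaussian prior, (18) holds with $r=\ell_n^d$ for all large $n$, all $x\in\mathcal X_n$ and $Cr\le s<n$. Here $C$ may also depend on $d$, $A$ and the prior.*

*Remark.* Under the uniform prior, it follows that $R(s\mid x)\asymp(\alpha+\xi s)/s$ for every sample in $\Theta^n$, throughout the range $C\ell_n^d\le s\le n/2$.

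**Proof.** The proof of Theorem 3.1(a) allowed any $\xi$, which gives (a). Part (c) follows from (b) and (17).

For (b), we use (8) with $g=1$. By Fubini's theorem, $\int\kappa=1/\xi$. Fix an integer $t\ge1$ and put $X_j=(D_j-t\beta_j)_+$. Summing over the indices in $S_{j,t}$ one at a time shows that
$$S_{j,t}\ge\big(S_{j,1}-(t-1)\beta_j\big)_+^t\ge X_j^t.$$
The ratios in (2) decrease, so $q_{N-t}/q_N\le1/q_t$ for $N\ge t$. Lemma 3.3(ii) therefore gives $\mathbb E_k[X_j^t\mid I]\le t(t+1)/(1-\xi)$. Moreover,
$$\log D_j\le\log(X_j+t\beta_j)\le\frac1t\log(1+X_j^t)+t\log(1+\beta_j).$$
By Jensen's inequality and Lemma 3.3(iii), the sum of the right side over $j\in I$ has expectation at most $C\{k\log(2t)/t+tr\}$.

Choose $t=\lceil\sqrt{(s/r)\log(s/r)}\,\rceil$. Then (7), (8) and $y\ge1+\log y$ give
$$\frac{Z_s}{\xi Z_{s+1}}\ge s-C\sqrt{rs\log(s/r)}.$$
Once $s/r$ exceeds a large enough constant, the right side is at least $s/2$. Inverting and using (1) proves (18). ∎

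## 5 Optimality of the bounds

Let $R_0(s)=\mathbb P(K_n=s+1)/\mathbb P(K_n=s)$ denote the prior odds.

**Theorem 5.1.** *Fix $\alpha>0$, $0\le\xi<1$ and either prior.*

*(a) If all $x_i=0$, then for $1\le s<n$ the ratio $R(s\mid x)$ is at most $C(\alpha+\xi s)/(s|\Theta|)$ under the uniform prior and $C(\alpha+\xi s)/(s\sigma^d)$ under the Gaussian prior, where $C=C(d,\xi)$.*

*(b) If $s/\ell_n^d\to\infty$ and $s/n\to0$, then*
$$\sup_{x\in\mathcal X_n}R(s\mid x)\sim R_0(s)\sim\begin{cases}\alpha\log(n/s)/s,&\xi=0,\\1,&\xi>0.\end{cases}$$

*(c) For each $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$ and each $1\le s\le c\,\ell_n^d$, some $x\in\mathcal X_n$ satisfies*
$$\mathbb P(K_n=s+1\mid x)\ge\exp(n^{1-\varepsilon})\,\mathbb P(K_n\le s\mid x).$$

**Proof.** Suppose that all the $f_i$ are proportional to one function $f$. Put $\nu_j=\int f^j\,d\pi$ and $u_j=q_{j-1}\nu_j$. For a block of size $N$,
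$$\operatorname{sp}(B)=\frac1{2u_N}\sum_{j=1}^{N-1}u_ju_{N-j}=\sum_{j=1}^{N-1}u_j\frac{(N-j)u_{N-j}}{Nu_N}.\tag{19}$$

(a) Take $f(\theta)=e^{-\|\theta\|^2/2}$. Then $j^{d/2}\nu_j$ increases to $(2\pi)^{d/2}/|\Theta|$ or to $\sigma^{-d}$, according to the prior. With (2), this shows that $u_j\le Cu_N$ for $N/2\le j\le N$. Hence $\operatorname{sp}(B)\le C\sum_ju_j\le C\sum_j\nu_j/j$, and (4) gives the claim.

(b) The prior corresponds to $f=1$. In that case $ju_j$ is nonincreasing, so (19) is at least $\sum_{j<N}u_j$. Blocks of size at most $L$ contain at most $sL$ observations in total. By (4),
$$R_0(s)\ge\frac{\alpha+\xi s}{s}\Big(1-\frac{sL}n\Big)\sum_{j\le L}q_{j-1}.$$
Take $L=\lfloor(n/s)/\log(n/s)\rfloor$. If $\xi=0$, the sum is harmonic and is asymptotic to $\log(n/s)$. If $\xi>0$, it tends to $1/\xi$, because $\sum_{j\ge1}q_{j-1}z^j=\{1-(1-z)^\xi\}/\xi$.

Under the joint law of the model, a union bound gives $\mathbb P(x\in\mathcal X_n\mid\mathcal B)=1-O(1/n)$, uniformly over partitions. Therefore
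$$\sup_{x\in\mathcal X_n}R(s\mid x)\ge\frac{\mathbb P(x\in\mathcal X_n,\ K_n=s+1)}{\mathbb P(K_n=s)}=(1-o(1))R_0(s).$$
The matching upper bound is (18) when $\xi>0$. When $\xi=0$, it is (3) with $r=\max\{\ell_n^d,\ s/\log(n/s)\}$.

(c) We test the rank of a moment matrix, following Lindsay [11], with the unbiased polynomial estimators also used in [17]. All probabilities refer to the joint law of the model.

Let $\eta=\varepsilon/5$, $k=s+1$ and $p=\lfloor c_1\ell_n\rfloor$, where $c_1\in(0,1)$ will be small. Choose $c$ so that $k\le p^d$. Put $h=a$ for the uniform prior and $h=\sqrt{\log n}$ for the Gaussian prior.

Take the midpoints of $p$ equal subintervals of $[-h,h]$. Each of their Lagrange polynomials has a denominator of modulus at least $(h/p)^{p-1}(p-1)!\ge(h/e)^{p-1}$. It is therefore bounded by $(e+e|z|/h)^p$ at $z\in\mathbb C$.

Select $k$ points $z_1,\dots,z_k$ of the product grid, with tensor Lagrange polynomials $\psi_1,\dots,\psi_k$. With $Y\sim\mathcal N(0,I_d)$, define
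$$V(z)=\big(\psi_j(z)\psi_l(z)\big)_{j,l\le k},\qquad\hat V(y)=\mathbb E\,V(y+\mathrm iY).$$
For real $y$ the matrix $\hat V(y)$ is real and symmetric. We have $\mathbb E\hat V(\theta+Y)=V(\theta)$, because all positive integer powers of a circular complex Gaussian have mean zero.

Let $H=[-A\sqrt{\log n},A\sqrt{\log n}]^d$. For $\theta\in H$, and for complex $z$ within distance one of $H$, the three quantities
$$\|V(z)\|,\qquad\|\hat V(\theta)\|,\qquad\big(\mathbb E\|\hat V(\theta+Y)\|^2\big)^{1/2}\tag{20}$$
are at most $k(C\sqrt{\log n}/h)^{2pd}$. This follows from Minkowski's inequality, the bound $(\mathbb E\|Y\|^q)^{1/q}\le C\sqrt q$ and $p\le\log n$. The constant $C$ does not depend on $c_1$. We can thus fix $c_1$ so that the quantities (20) are at most $n^\eta$ for large $n$.

Condition on the parameters $\vartheta_1,\dots,\vartheta_n$ of the observations, and set
$$\hat M=\frac1n\sum_i\hat V(x_i)\mathbf 1_H(x_i),\qquad M=\frac1n\sum_iV(\vartheta_i)\mathbf 1_H(\vartheta_i),\qquad\delta_i=\mathbb P(x_i\notin H\mid\vartheta_i).$$
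The $i$th summand of $\hat M$ has bias at most $2n^\eta\sqrt{\delta_i}$ for the $i$th summand of $M$. For $\vartheta_i\in H$ this is the Cauchy–Schwarz inequality, and otherwise it holds because $\delta_i\ge1/2$.

If $\sum_i\delta_i\le n^{1-4\eta}$, the bias of $\hat M$ is therefore at most $2n^{-\eta}\le1/(8k)$. Hoeffding's inequality, applied to each entry, then gives
$$\mathbb P\Big(\|\hat M-M\|>\frac1{4k}\,\Big|\,\vartheta\Big)\le2k^2\exp\Big(-\frac{n^{1-2\eta}}{128k^4}\Big)\le\exp(-n^{1-4\eta}).\tag{21}$$
If instead $\sum_i\delta_i>n^{1-4\eta}$, then $\mathbb P(x\in\mathcal X_n\mid\vartheta)\le\exp(-n^{1-4\eta})$.

Let $E=\{x\in\mathcal X_n:\lambda_{\min}(\hat M)\ge1/(2k)\}$. When $K_n\le s$, the matrix $M$ is positive semidefinite and singular. The two cases above give
$$\mathbb P(E,\ K_n\le s)\le\exp(-n^{1-4\eta}).\tag{22}$$

Now fix block sizes $n_1,\dots,n_k\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ with sum $n$. The prior probability of a partition with these sizes is at least
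$$\frac{n!}{\alpha^{(n)}}\,\frac{\alpha^k}{k!}\prod_jq_{n_j-1}\ge n^{-Ck}.$$
Given such a partition, with probability at least $n^{-Ck}$ the parameter of the $j$th block is within $1/n$ of $z_j$ for every $j$.

On this event $\delta_i\le2dn^{-2}$ for all $i$. The matrix $V(z_j)$ is the projection on the $j$th coordinate, so (20) and Cauchy's estimate give $\|M-I_k/k\|\le Cn^{\eta-1}$. By (21), $E$ has conditional probability at least $1/2$. Hence $\mathbb P(E,\ K_n=k)\ge n^{-Ck}$.

Since $k$ is polylogarithmic in $n$, comparison with (22) yields
$$\mathbb P(E,\ K_n=k)>\exp(n^{1-\varepsilon})\,\mathbb P(E,\ K_n\le s).$$
Some $x\in E$ therefore has the required property. ∎

*Remark.* Some dependence on the data is necessary in Theorem 3.5(a). If all $x_i=x_0$, then (4), (19) and dominated convergence give $R(1\mid x)\to\alpha\sum_j\nu_j/j$, where
$$\nu_j=(1+j\sigma^2)^{-d/2}\exp\{-j\|x_0\|^2/(2+2j\sigma^2)\}.$$
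This limit tends to zero as $\|x_0\|\to\infty$.

**Corollary 5.2.** *For the DPMM with $d=1$ and the uniform prior,*
$$\sup_{x\in\mathcal X_n}\mathbb E[K_n\mid x]\sim\alpha\log n.$$
*For the uniform prior with $d\ge2$, and for the Gaussian prior in every dimension, the supremum has exact order $\ell_n^d$.*

**Proof.** Corollary 3.6 bounds the supremum by $\alpha\log n+C\ell_n^d$. Theorem 5.1(c) bounds it below by a multiple of $\ell_n^d$. It is also at least $\mathbb E[K_n\mathbf 1_{\mathcal X_n}]=(1-o(1))\sum_{i=0}^{n-1}\alpha/(\alpha+i)$. ∎

## 6 Discussion

For Gaussian location mixtures, the lower bounds above have the optimal order in $s$ for $s\le n/2$. The upper bounds have the optimal leading constant for $\ell_n^d\ll s\ll n$, and the threshold $\ell_n^d$ has the optimal order. In that range no sample in $\mathcal X_n$ gives a Bayes factor above $1+o(1)$ in favor of one more cluster. These are worst-case statements, and a particular data-generating distribution may produce fewer clusters than Corollary 5.2 allows.

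Three questions remain open here. First, we have not optimized the constant multiplying $r$ in (3), and we do not know whether the denominator can be replaced by $s+1-r$. Second, the Pitman–Yor bound (18) stays above one, so a tail bound like Corollary 3.6 would need a second-order refinement. Third, Theorem 3.1 transfers to any kernel that has a low-rank approximation in relative error, but the approximation used here does not cover location–scale mixtures with arbitrarily small variances.
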